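# Joint Regret Bounds for Online Adaptive Matrix Factorization and Their Application to Non-Negative Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The NN-APA method of Liu, Hoi, Zhao, Sun and Lim for online Non-negative Matrix Factorization (NMF) has regret at most $\sqrt2D\,\mathrm{tr}(G_T)$. This guarantee has two limitations: (i) it concerns one latent vector, with the other factor treated as given input; and (ii) it depends on the size $D$ of the comparator. We address both. First, we give a polynomial-time algorithm whose regret against all factors jointly is at most $2\sum_aD_a\mathrm{tr}(G_{a,T})$ plus an arbitrarily small constant, where $a$ ranges over users and items. This is optimal within a factor of four on every input sequence without repeated pairs. Second, for non-negative rank-$k$ factorizations and ratings in $[0,1]$, we remove all norm assumptions. If $T_a$ counts the updates involving $a$, the same algorithm has regret essentially $2k\sum_a\sqrt{T_a}$. An exponential-time variant has regret $14\sqrt{k\ln(k+1)}\sum_a\sqrt{T_a}$. With a matching lower bound, this shows that the minimax absolute-loss regret of online NMF on large $m\times n$ matrices is $\Theta(\sqrt{k\ln(k+1)(m+n)T})$.

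**Keywords:** Non-Negative Matrix Factorization, Online Learning, Adaptive Regularization, Minimax Regret

## 1. INTRODUCTION

Non-negative Matrix Factorization models a rating as the inner product of a non-negative user vector and a non-negative item vector. In a recommender system the ratings arrive one at a time, so the natural goal is to predict almost as well as the best factorization chosen in hindsight.

Blondel et al. [6] approached online NMF by alternating passive-aggressive updates. Liu et al. [16] added the adaptive regularization of [10] and obtained NN-APA. Their main theorem bounds its regret by $\sqrt2D\,\mathrm{tr}(G_T)$, where $G_T$ is built from the observed gradients.

That theorem stops short of the goal in two ways. First, it compares one user vector with the best response to the learner's own item vectors, and these may be poor. Second, it grows with the size of the comparator, which the NMF problem does not restrict. Online matrix prediction offers joint guarantees [12, 9, 17]. The best of them is $O(\gamma\sqrt{(m+n)T})$ against matrices of max-norm $\gamma$. This bound lacks the data dependence of $\mathrm{tr}(G_T)$ and still requires a norm bound.

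We overcome these limitations with two ideas. The first is to learn the Gram matrix of all the factors with an adaptive trace-square-root regularizer. The regret for the joint, non-convex problem is then a sum of terms of the form $D\,\mathrm{tr}(G_T)$. The second is to fold each non-negative rank-one component by the map $z\mapsto\min(z,1/z)$. Folding never increases the loss, and it turns a component of any magnitude into a mixture of clusterings.

Section 2 formulates the problem and recalls the theorem of [16]. Section 3 describes the algorithms, and Section 4 states the upper and lower bounds. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendices. The contribution is theoretical, and no experiments are reported.

## 2. PROBLEM FORMULATION

### 2.1 Problem Settings

There are $m$ users and $n$ items, together called *blocks*. Block $a$ has a dimension $d_a$ and a radius $D_a>0$, and we put $d=\sum_ad_a$.

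In round $t$, an adversary reveals a user $i_t$, an item $j_t$, and inputs $p_t\in\mathbb R^{d_{i_t}}$ and $q_t\in\mathbb R^{d_{j_t}}$. The learner predicts a number $\hat r_t$, observes the rating $r_t$, and pays $\ell_t(\hat r_t)$, where
$$\ell_t(z)=\max(|z-r_t|-\epsilon,\,0),\qquad \epsilon\ge0 .$$
A comparator $W$ assigns to each block a matrix $W_a\in\mathbb R^{k\times d_a}$. It is *admissible* if $\|W_a\|_{\rm op}\le D_a$ for all $a$, with $k$ arbitrary. The *joint regret* is
$$\mathrm{Reg}_T(W)=\sum_{t=1}^T\Big[\ell_t(\hat r_t)-\ell_t\big(\langle W_{i_t}p_t,\,W_{j_t}q_t\rangle\big)\Big].$$

A round is *passive* if $\ell_t(\hat r_t)=0$, and then we set $g_t=0$. Otherwise it is *aggressive*, and $g_t=\mathrm{sgn}(\hat r_t-r_t)$. In both cases,
$$\ell_t(\hat r_t)-\ell_t(z)\le g_t(\hat r_t-z)\quad\text{for all }z.\tag{1}$$
For a user $i$ and an item $j$, define
$$G_{i,T}=\Big(\sum_{t\le T:\,i_t=i}g_t^2D_{j_t}^2\|q_t\|^2\,p_tp_t^\top\Big)^{1/2},\qquad G_{j,T}=\Big(\sum_{t\le T:\,j_t=j}g_t^2D_{i_t}^2\|p_t\|^2\,q_tq_t^\top\Big)^{1/2}.$$

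The *NMF task* is the case $d_a=1$, $p_t=q_t=1$ and $r_t\in[0,1]$. Its comparators are all pairs $U\in\mathbb R_+^{k\times m}$, $V\in\mathbb R_+^{k\times n}$, which predict $u_i^\top v_j$. Let $T_a$ be the number of aggressive rounds involving $a$, and put
$$\Phi_T=\sum_a\sqrt{T_a}\ \le\ \sqrt{2(m+n)T},\qquad \kappa=k\ln(k+1).$$

### 2.2 The NN-APA Method: Revisited

The analysis in [16] follows a single vector $w_t$. Its input $x_t$ is the learner's current vector from the other factor. Let $G_T=(\delta I+\sum_tg_t^2x_tx_t^\top)^{1/2}$. Theorem 1 of [16] states that, for $w\in\mathbb R^k_+$,
$$\sum_{t=1}^T\big[\ell_t(w_t^\top x_t)-\ell_t(w^\top x_t)\big]\le\sqrt2\,D\,\mathrm{tr}(G_T),\qquad D=\max_t\|w_t-w\|,\tag{2}$$
when the aggressiveness parameter is $C=D/\sqrt2$.

Bounds of this kind do not imply small joint regret. If both factors start at zero, all inputs vanish and the left side of (2) is zero for every user and item. Yet if all ratings equal $1$ and $\epsilon<1$, the joint regret is $(1-\epsilon)T$.

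## 3. THE PROPOSED J-APA METHOD

### 3.1 Joint Adaptive Learning

The first algorithm, J-APA, keeps the rule that passive rounds change nothing. It replaces the alternating projections by one regularized-leader step over the convex set
$$\mathcal X=\{X\in\mathbb R^{d\times d}:\ X\succeq0,\ X_{aa}=I\text{ for every block }a\}.$$
For a block-diagonal matrix $H\succ0$, the regularizer is
$$\psi_H(X)=\mathrm{tr}\,H^{1/2}-\mathrm{tr}\,\big(H^{1/2}XH^{1/2}\big)^{1/2}.$$
Let $\bar p_t,\bar q_t\in\mathbb R^d$ be the vectors $D_{i_t}p_t$ and $D_{j_t}q_t$, placed in their blocks and padded with zeros. Define
$$L_t=\tfrac12(\bar p_t\bar q_t^\top+\bar q_t\bar p_t^\top),\qquad E_t=\|\bar q_t\|^2\bar p_t\bar p_t^\top+\|\bar p_t\|^2\bar q_t\bar q_t^\top .$$

> **Algorithm 1 (J-APA).** Input: radii $D_a$ and $\delta>0$. Set $S_0=0$ and $H_0=\delta I$. In round $t$:
>
> 1. Compute $X_t\in\arg\min_{X\in\mathcal X}\ \langle S_{t-1},X\rangle+\psi_{H_{t-1}+E_t}(X)$.
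> 2. Predict $\hat r_t=\langle L_t,X_t\rangle$, observe $r_t$, and compute $g_t$.
> 3. Set $S_t=S_{t-1}+g_tL_t$ and $H_t=H_{t-1}+g_t^2E_t$.

**Remark.** Step 1 is a semidefinite program with matrices of order $O(d)$. This follows from the identity [21]
$$\mathrm{tr}(H^{1/2}XH^{1/2})^{1/2}=\max\Big\{\mathrm{tr}\,Y:\begin{pmatrix}H&Y\\Y^\top&X\end{pmatrix}\succeq0\Big\}.$$
Appendix A shows that approximate solutions suffice, so each round takes polynomial time.

### 3.2 J-APA Learning with Multiple Experts

For the NMF task, a second algorithm improves the dependence on $k$. An expert is a coloring $c$ of the $m+n$ blocks with $k+1$ colors. Its advice is
$$h_c(i,j)=\begin{cases}1,&c_i=c_j,\\-1/k,&c_i\ne c_j.\end{cases}$$
The algorithm keeps a separate weight vector for each level $\lambda=0,1,2,\dots$, with learning rate $\eta_\lambda=\frac12\min(1,\sqrt{\kappa/2^\lambda})$.

> **Algorithm 2 (J-APA(m)).** Start with uniform weights $w_\lambda$ and counters $T_a=0$. On the pair $(i,j)$ of round $t$:
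>
> 1. Let $\lambda=\lfloor\log_2(1+\min(T_i,T_j))\rfloor$.
> 2. Compute $y_t=k\sum_cw_\lambda(c)h_c(i,j)\big/\sum_cw_\lambda(c)$. Predict $\hat r_t$, the point of $[0,1]$ nearest to $y_t$.
> 3. If $g_t\ne0$, increase $T_i$ and $T_j$ by one and multiply each $w_\lambda(c)$ by $\exp\big(-\eta_\lambda g_th_c(i,j)-\eta_\lambda^2h_c(i,j)^2\big)$.

This algorithm takes time exponential in $m+n$. Both algorithms are deterministic and need no knowledge of $T$. Both are improper: they predict ratings without maintaining a rank-$k$ factorization.

## 4. REGRET ANALYSIS

The first theorem extends (2) from one vector to all factors at once.

**THEOREM 1.** *For every sequence of inputs and real ratings, every $T$, and every admissible $W$, J-APA satisfies*
$$\mathrm{Reg}_T(W)\le2\sum_aD_a\,\mathrm{tr}(G_{a,T})+d\sqrt\delta .$$

The proof is in Appendix A.

**Remark.** The setting of (2) is the case of one user, with $W_1=w$, $p_t=1$ and radius $D\ge\|w\|$, and one item, with $W_2=I$, $q_t=x_t$ and radius $1$. Theorem 1 then gives $O(D\,\mathrm{tr}\,G_T)$. With a large initial weight on the item block, the leading term becomes
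$$2D\Big(\sum_tg_t^2\|x_t\|^2\Big)^{1/2},$$
as shown in Appendix A. For equal $D$, this is at most $\sqrt2$ times the bound (2), and it can be smaller by a factor $\sqrt{k/2}$. It is the familiar scalar AdaGrad rate. The new content of Theorem 1 is that the comparator may choose every block freely.

The second theorem removes the radii from the NMF task.

**THEOREM 2.** *The following hold for every sequence in the NMF task.*

*(a) J-APA with $D_a=\sqrt k$ satisfies, for all $U,V\ge0$,*
$$\mathrm{Reg}_T(U,V)\le2k\,\Phi_T+(m+n)\sqrt\delta .$$

*(b) J-APA with $D_a=k^{1/4}$ satisfies, for all $U,V\ge0$ such that every entry of $U^\top V$ is at most $1$,*
$$\mathrm{Reg}_T(U,V)\le2\sqrt k\,\Phi_T+(m+n)\sqrt\delta .$$

*(c) J-APA(m) satisfies, for all $U,V\ge0$,*
$$\mathrm{Reg}_T(U,V)\le14\sqrt{k\ln(k+1)}\;\Phi_T .$$

The proof is in Appendix B.

**Remark.** Parts (a) and (c) cannot be read off from the norm of $U^\top V$, even when the fit is perfect. For example, take $u_i=2^i$ and $v_j=2^{-j}$, and observe only pairs with $i\le j$. The observed entries lie in $[0,1]$, but the unobserved ones are exponentially large.

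Part (b) improves the rate $\sqrt{k(m+n)T}$ that follows from [9, 17]. Let $m=n$. Suppose that $n^{2/3}$ users each rate the same $n^{2/3}$ items, and all other users and items occur once. Then $\Phi_T=O(n)$, whereas $\sqrt{(m+n)T}$ has order $n^{7/6}$.

We next show that these bounds are tight. We say that regret $\rho$ *can be forced* if every learner, even a randomized one, has expected regret at least $\rho$ on some sequence against some comparator in the class. Write $\bar G_{a,T}$ and $\bar\Phi_T$ for the quantities of Section 2.1 with every round counted as aggressive. They depend only on the inputs, and they dominate $G_{a,T}$ and $\Phi_T$.

**THEOREM 3.** *(a) Fix any input sequence in which no user–item pair repeats. With real ratings, regret $\frac12\sum_aD_a\mathrm{tr}(\bar G_{a,T})$ against admissible comparators can be forced on it.*

*The remaining parts concern the NMF task with $\epsilon=0$.*

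*(b) On any fixed sequence of pairs, regret $\bar\Phi_T/6$ can be forced. If no pair repeats and every block that occurs does so at least $k$ times, regret $\sqrt k\,\bar\Phi_T/8$ can be forced. In both cases $U^\top V$ can be taken to have entries in $\{0,1\}$.*

*(c) If $\min(m,n)\ge k2^k$ and $T\ge2\kappa(m+n)$, regret $\frac1{17}\sqrt{\kappa(m+n)T}$ can be forced.*

*(d) Suppose the factors may have negative entries. For $k=2$, $m=n=2^\nu$ and $T=\nu n$, regret $\frac16\sqrt{(m+n)T\log_2n}$ can be forced.*

The proof is in Appendix C.

**Remark.** By (a), Theorem 1 is optimal within a factor of four on each input sequence without repeated pairs. By (b), for fixed $k$, Theorem 2(a) has the optimal order on every observation pattern. In the range of (c), the minimax regret of online NMF lies between $1/17$ and $20$ times
$$\sqrt{k\ln(k+1)\,(m+n)\,T}.$$
By (d), no bound of the form $f(k)\Phi_T$ holds for unrestricted signed factors. Non-negativity is therefore essential in Theorem 2(a) and (c).

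## 5. RELATED WORK

Bounds in terms of $\mathrm{tr}(G_T)$ originate with AdaGrad [10] and were brought to passive-aggressive NMF in [16]. Jiang et al. [14] obtain such bounds on an operator-norm ball by smoothing the nuclear norm with a trace square root. Their result covers our model when there is one user and one item. Applied to each pair separately, it gives a linear bound when no pair repeats.

Hazan et al. [12] gave efficient algorithms for online matrix prediction. The log-determinant regularizer later removed their logarithmic factor [9, 2, 17], and we take from those papers the idea of following a regularized leader over Gram matrices. Foster et al. [11] adapt to the largest row or column count for a trace-norm class. Herbster et al. [13] exploit side information. All these results assume a bounded comparator or have bounds that depend on its norm or margin. For signed linear regression with square loss, Chen et al. [8] show that sublinear regret uniformly over comparators and inputs is impossible in dimension two. Theorem 3(d) is a simple matrix analogue of their result.

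Several tools in the proofs are borrowed:

- The unweighted regularizer $-\mathrm{tr}\,X^{1/2}$ on density matrices appears in [1].
- Including the current input in the regularizer is the device of [20, 3].
- The representation of $e^{-|x-y|}$ by random partitions appears in [18, 4].
- The second-order expert analysis follows [7].
- Repeating a question with random labels is the lower-bound method of [5].

To our knowledge, the curvature bound (Lemma 2), the folding of non-negative factorizations (Lemma 3), and the resulting regret bounds are new.

## 6. CONCLUSIONS

We extended the adaptive guarantee of NN-APA from one latent vector to the entire factorization, with a bound that is optimal up to a constant on each input sequence without repeated pairs. For non-negative factors we also removed all dependence on the comparator's size and determined the minimax rate for large matrices. One gap remains open. Against unbounded factors, the polynomial-time bound exceeds the optimal one by a factor of order $\sqrt{k/\ln(k+1)}$.

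## APPENDIX A: PROOF OF THEOREM 1

For block-diagonal $H\succ0$ and $X\in\mathcal X$, write
$$A=H^{1/2},\qquad R=(AXA)^{1/2},\qquad Q=A^{-1}RA^{-1}.$$

**LEMMA 1.** *We have $Q_{aa}\preceq A_{aa}^{-1}$ for every block $a$, and $0\le\psi_H(X)\le\mathrm{tr}\,A$. If $E\succeq0$ is block diagonal, then $\psi_{H+E}(X)\ge\psi_H(X)$.*

PROOF. We have $(R_{aa})^2\preceq(R^2)_{aa}=A_{aa}^2$. The square root is operator monotone, so $R_{aa}\preceq A_{aa}$. This proves the first two claims.

For the last claim we may assume $X\succ0$, by continuity. Let $M=X^{1/2}HX^{1/2}$. It has the same eigenvalues as $R^2$, so $\mathrm{tr}\,R=\mathrm{tr}\,M^{1/2}$. The gradient of this quantity in $H$ is $\frac12Q'$, where $Q'=X^{1/2}M^{-1/2}X^{1/2}$.

Since $Q'HQ'=X$, we get $(AQ'A)^2=AXA$, and hence $Q'=Q$. The derivative of $H\mapsto\psi_H(X)$ in direction $E$ is therefore
$$\tfrac12\sum_a\mathrm{tr}\big(E_{aa}(A_{aa}^{-1}-Q_{aa})\big)\ge0 .$$
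This holds at every point of the segment from $H$ to $H+E$. ∎

**LEMMA 2.** *Let $p,q$ be non-zero vectors supported on different blocks, and let*
$$\sigma=\|q\|^2\,p^\top A^{-1}p+\|p\|^2\,q^\top A^{-1}q .$$
*Then $X\mapsto\psi_H(X)-(p^\top Xq)^2/(2\sigma)$ is convex on $\mathcal X$.*

PROOF. By homogeneity, take $\|p\|=\|q\|=1$. By continuity, it suffices to consider $X\succ0$. Let $Z$ be symmetric with zero diagonal blocks, and let $\psi''$ be the second derivative of $\psi_H$ at $X$ in direction $Z$. We must show that $(p^\top Zq)^2\le\sigma\psi''$.

Work in an orthonormal eigenbasis of $R$, with eigenvalues $\rho_\alpha>0$. Put $Y=AZA$ and $R(s)=(R^2+sY)^{1/2}$. Differentiating $R(s)^2=R^2+sY$ gives
$$R'(0)_{\alpha\beta}=\frac{Y_{\alpha\beta}}{\rho_\alpha+\rho_\beta},\qquad \frac{d}{ds}\mathrm{tr}\,R(s)=\tfrac12\mathrm{tr}\big(R(s)^{-1}Y\big).$$
Consequently,
$$\psi''=\sum_{\alpha,\beta}\frac{Y_{\alpha\beta}^2}{2\rho_\alpha\rho_\beta(\rho_\alpha+\rho_\beta)} .$$

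Let $K$ be symmetric and put $\tilde K=A^{-1}KA^{-1}$, so that $\langle K,Z\rangle=\langle\tilde K,Y\rangle$. By Cauchy–Schwarz,
$$\langle K,Z\rangle^2\le\psi''\sum_{\alpha,\beta}2\rho_\alpha\rho_\beta(\rho_\alpha+\rho_\beta)\tilde K_{\alpha\beta}^2=4\psi''\,\mathrm{tr}(\tilde KR^2\tilde KR)=4\psi''\,\mathrm{tr}(KXKQ).$$
Abbreviate $x^\top Xy$ as $X_{xy}$, and likewise for $Q$. For any vector $v$, the choice $K=\frac12(pv^\top+vp^\top)$ gives
$$(p^\top Zv)^2\le\psi''\,\big(X_{vv}Q_{pp}+X_{pp}Q_{vv}+2X_{pv}Q_{pv}\big).\tag{3}$$

Put $z=X_{pq}$, and note that $X_{pp}=X_{qq}=1$. We apply (3) twice.

- For $v=q$, the bracket equals $Q_{pp}+Q_{qq}+2zQ_{pq}$.
- For $v=q-zp$, we have $X_{vv}=1-z^2$ and $X_{pv}=0$, so the bracket equals $Q_{pp}+Q_{qq}-2zQ_{pq}$.

The left side of (3) is the same in both cases, because $p^\top Zp=0$. Averaging the two inequalities and using Lemma 1 gives
$$(p^\top Zq)^2\le\psi''(Q_{pp}+Q_{qq})\le\sigma\psi''.\qquad∎$$

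**Proof of Theorem 1.** Let $\Gamma_t=\min_{X\in\mathcal X}\langle S_t,X\rangle+\psi_{H_t}(X)$. Then $\Gamma_0=0$, attained at $X=I$. We claim that
$$g_t\hat r_t\le\Gamma_t-\Gamma_{t-1}+\mathrm{tr}\,H_t^{1/2}-\mathrm{tr}\,H_{t-1}^{1/2}.\tag{4}$$
Both sides vanish if $g_t$, $p_t$ or $q_t$ is zero. Otherwise $H_t=H_{t-1}+E_t$, and $X_t$ minimizes $J(X)=\langle S_{t-1},X\rangle+\psi_{H_t}(X)$. Lemma 1 gives $J(X_t)\ge\Gamma_{t-1}$.

Let $\sigma_t=\mathrm{tr}(E_tH_t^{-1/2})$. For $X\in\mathcal X$, let $\Delta=\langle L_t,X-X_t\rangle$. For $0<s<1$, Lemma 2 gives
$$J(X_t)\le J\big((1-s)X_t+sX\big)\le(1-s)J(X_t)+sJ(X)-s(1-s)\frac{\Delta^2}{2\sigma_t}.$$
Rearranging, dividing by $s$, and letting $s\to0$, we obtain
$$J(X)\ge J(X_t)+\frac{\Delta^2}{2\sigma_t}.\tag{5}$$
Therefore
$$J(X)+g_t\langle L_t,X\rangle\ge\Gamma_{t-1}+g_t\hat r_t+g_t\Delta+\frac{\Delta^2}{2\sigma_t}\ge\Gamma_{t-1}+g_t\hat r_t-\frac{\sigma_t}2 .$$
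The minimum of the left side over $X$ is $\Gamma_t$. Concavity of $H\mapsto\mathrm{tr}\,H^{1/2}$ gives $\sigma_t/2\le\mathrm{tr}\,H_t^{1/2}-\mathrm{tr}\,H_{t-1}^{1/2}$. This proves (4).

Summing (4) and applying (1) shows that, for every $X^*\in\mathcal X$,
$$\sum_{t=1}^T\big[\ell_t(\hat r_t)-\ell_t(\langle L_t,X^*\rangle)\big]\le\psi_{H_T}(X^*)+\mathrm{tr}\,H_T^{1/2}-\mathrm{tr}\,H_0^{1/2}.\tag{6}$$
Block $a$ of $H_T$ is $\delta I+D_a^2G_{a,T}^2$. Thus $\mathrm{tr}\,H_T^{1/2}\le d\sqrt\delta+\sum_aD_a\mathrm{tr}\,G_{a,T}$. By Lemma 1, the right side of (6) is at most $2\sum_aD_a\mathrm{tr}\,G_{a,T}+d\sqrt\delta$.

Finally, let $W$ be admissible. Put $X^*_{ab}=W_a^\top W_b/(D_aD_b)$ for $a\ne b$, and $X^*_{aa}=I$. This is a Gram matrix plus a block-diagonal matrix with blocks $I-W_a^\top W_a/D_a^2\succeq0$, so $X^*\in\mathcal X$. Moreover $\langle L_t,X^*\rangle=\langle W_{i_t}p_t,W_{j_t}q_t\rangle$. ∎

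**Approximate solutions.** Inequality (4) holds for the exact minimizers under any sequence $g_t\in\{-1,0,1\}$. By (5), a feasible point with objective error $\omega_t$ changes the prediction by at most $\sqrt{2\sigma_t\omega_t}$. The regret bound thus grows by at most the sum of these terms over the aggressive rounds. The solver's running time is polynomial in $\log(1/\omega_t)$, so this sum can be kept below any prescribed constant in polynomial time.

**The one-vector case.** Inequality (6) holds for any block-diagonal $H_0\succ0$. In the setting of the remark after Theorem 1, take $H_0=\mathrm{diag}(\delta,\delta'I)$ and let $b=D^2\sum_tg_t^2\|x_t\|^2$. With $A=H_T^{1/2}$, the matrix $A_{22}^2$ is a principal submatrix of $AX^*A$. Eigenvalue interlacing then gives $\psi_{H_T}(X^*)\le\mathrm{tr}\,A-\mathrm{tr}\,A_{22}=\sqrt{\delta+b}$. Hence the regret is at most $2\sqrt b+\sqrt\delta+b/(2\sqrt{\delta'})$.

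## APPENDIX B: PROOF OF THEOREM 2

The regret is continuous in $(U,V)$, and the bounds do not depend on $(U,V)$. In parts (a) and (c) we may therefore assume that all entries of $U$ and $V$ are positive. Define
$$z^l_{ij}=U_{li}V_{lj},\qquad s_{ij}=\sum_{l=1}^kz^l_{ij},\qquad\varphi^l_{ij}=\min\big(z^l_{ij},1/z^l_{ij}\big),\qquad F_{ij}=\sum_{l=1}^k\varphi^l_{ij}.$$

**LEMMA 3.** *(i) We have $F_{ij}\le s_{ij}$, and $|F_{ij}-r|\le|s_{ij}-r|$ for all $r\in[0,1]$.*

*(ii) For each $l$ there is a random partition of the blocks in which every user $i$ and item $j$ share a cell with probability $\varphi^l_{ij}$.*

PROOF. (i) We drop the subscripts. Clearly $F\le s$. If every $z^l\le1$, then $F=s$. Otherwise some $z^l>1$, and
$$F\ge1/z^l\ge2-z^l\ge2-s\ge2r-s .$$
Together with $F\le s$, this gives $|F-r|\le s-r$.

(ii) Place user $i$ at $\ln U_{li}$ and item $j$ at $-\ln V_{lj}$ on the real line. Cut the line at the points of a Poisson process of rate one. The two blocks are at distance $|\ln z^l_{ij}|$, so no cut separates them with probability $e^{-|\ln z^l_{ij}|}=\varphi^l_{ij}$. ∎

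By (i), it suffices to bound the regret against the predictions $F_t=F_{i_tj_t}$.

**Proof of (a).** The matrix indicating which blocks share a cell of a partition is positive semidefinite with unit diagonal. Take its expectation and average over $l$. This gives $X^*\in\mathcal X$ with $X^*_{ij}=F_{ij}/k$. With $D_a=\sqrt k$ we have $\langle L_t,X^*\rangle=F_t$ and $D_aG_{a,T}=k\sqrt{T_a}$. Now apply (6). ∎

**Proof of (b).** We use the following consequence of John's theorem [15]. A real matrix of rank at most $k$ with entries in $[-1,1]$ can be written as $(\langle u_i',v_j'\rangle)_{ij}$ with all $\|u_i'\|,\|v_j'\|\le k^{1/4}$. These vectors form an admissible comparator, and $D_aG_{a,T}=\sqrt{kT_a}$. Theorem 1 gives the claim. ∎

**Proof of (c).** Passive rounds contribute non-positive regret and change nothing, so we discard them. We may assume $\epsilon<1$, since otherwise every round is passive.

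Fix a level $\lambda$ and write $\eta=\eta_\lambda$. Let $M$ be the number of rounds at this level, and let $N_\lambda$ be the number of blocks whose final count is at least $2^\lambda$. Both blocks of a level-$\lambda$ round are among these $N_\lambda$ blocks. The round also raises one of their counters to a value in $[2^\lambda,2^{\lambda+1})$. Hence $M\le2^\lambda N_\lambda$. We claim that
$$\text{the regret on level }\lambda\text{ is at most }4N_\lambda\sqrt{\kappa2^\lambda}.\tag{7}$$

The learner loses at most $1$ per round. So (7) holds if $2^\lambda\le\kappa$, and it also holds if $(U,V)$ loses more than $M$ on this level. Assume that neither is the case. Then $\eta=\frac12\sqrt{\kappa/2^\lambda}$. With sums running over the rounds of the level, we also have
$$\sum_tF_t\le\sum_ts_{i_tj_t}\le\sum_t\big(\ell_t(s_{i_tj_t})+1+\epsilon\big)\le3M.\tag{8}$$

Write $h_{c,t}=h_c(i_t,j_t)$, and normalize the initial total weight to $1$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, round $t$ multiplies the total weight by at most
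$$1-\eta g_ty_t/k\le e^{-\eta g_ty_t/k}.$$
Fix a coloring $c$. The colorings that agree with $c$ on the $N_\lambda$ blocks give the same advice on this level, and their initial weight is $(k+1)^{-N_\lambda}$. Comparing their final weight with the total gives
$$\frac1k\sum_tg_ty_t\le\sum_tg_th_{c,t}+\eta\sum_th_{c,t}^2+\frac{N_\lambda\ln(k+1)}\eta.\tag{9}$$

Now draw the $l$-th partition of Lemma 3, and give its cells independent uniform colors. For blocks in the same cell, the advice is $1$. For blocks in different cells, it has mean $0$ and second moment $1/k$. Therefore
$$\mathbb E\,h_{c,t}=\varphi^l_{i_tj_t},\qquad\mathbb E\,h_{c,t}^2\le\varphi^l_{i_tj_t}+1/k .$$
Take expectations in (9), sum over $l$, and use (8):
$$\sum_tg_t(y_t-F_t)\le\eta\sum_t(F_t+1)+\frac{\kappa N_\lambda}\eta\le4\eta2^\lambda N_\lambda+\frac{\kappa N_\lambda}\eta=4N_\lambda\sqrt{\kappa2^\lambda}.$$

If $g_t=1$, then $\hat r_t>0$ and so $\hat r_t\le y_t$. If $g_t=-1$, then $\hat r_t<1$ and so $\hat r_t\ge y_t$. Thus $g_t\hat r_t\le g_ty_t$, and (7) follows from (1) and Lemma 3(i).

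Summing (7) over the levels gives
$$\mathrm{Reg}_T(U,V)\le4\sqrt\kappa\sum_a\ \sum_{\lambda:\,2^\lambda\le T_a}2^{\lambda/2}\le4(2+\sqrt2)\sqrt\kappa\,\Phi_T\le14\sqrt\kappa\,\Phi_T.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 3

In each part we draw a random sequence independently of the learner. Some realization then forces at least the average regret.

**Proof of (a).** Let $r_t=\xi_tb$, where the $\xi_t$ are independent uniform signs and $b\ge\epsilon+\max_t\|\bar p_t\|\|\bar q_t\|$. The learner's expected loss is at least $b-\epsilon$ per round. An admissible comparator loses exactly $b-\epsilon-\xi_t\langle W_{i_t}p_t,W_{j_t}q_t\rangle$.

For each item $j$, let $W_j$ be $D_j$ times an isometry, with mutually orthogonal ranges for different items. For each user $i$, let
$$M_i=\sum_{t:\,i_t=i}\xi_t(W_{j_t}q_t)p_t^\top .$$
No pair repeats, so $M_i^\top M_i=\bar G_{i,T}^2$. Let $W_i$ be $D_i$ times the polar factor of $M_i$. Then $\langle W_i,M_i\rangle=D_i\mathrm{tr}\,\bar G_{i,T}$, and the expected regret is at least $\sum_iD_i\mathrm{tr}\,\bar G_{i,T}$.

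The same argument applies with users and items exchanged. The larger of the two sums is at least half their total. ∎

In the remaining parts, the random ratings are independent fair bits. The learner's expected loss on each is at least $1/2$. Khintchine's inequality [19] states that $\mathbb E|\xi_1+\dots+\xi_B|\ge\sqrt{B/2}$. It has the following consequence.

> (∗) A comparator that predicts the majority bit on a group of $B$ such rounds gains at least $\sqrt{B/8}$ over the learner in expectation.

**Proof of (b).** Let $\bar T_a$ count all rounds involving $a$. By symmetry, assume that the users contribute at least half of $\bar\Phi_T$.

For the first claim, set $v_j=e_1$ for all items, and let $u_i$ be $e_1$ times the majority rating of user $i$. By (∗), the expected regret is at least $\sum_i\sqrt{\bar T_i/8}\ge\bar\Phi_T/6$.

For the second claim, let the $v_j$ be independent uniformly random standard basis vectors. Let $U_{li}$ be the majority rating of user $i$ on the items with $v_j=e_l$. The size $B$ of this group is binomial with mean $\mu=\bar T_i/k\ge1$, so $\mathbb EB^2\le2\mu^2$. Hölder's inequality gives
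$$\mathbb E\sqrt B\ge(\mathbb EB)^{3/2}(\mathbb EB^2)^{-1/2}\ge\sqrt{\mu/2}.$$
By (∗), the expected regret is at least $\frac14\sum_i\sqrt{k\bar T_i}\ge\sqrt k\,\bar\Phi_T/8$. ∎

**Proof of (c).** Assume $m\ge n$, by symmetry. We construct $\nu$ adaptively chosen items, called *questions*, with $\kappa/9\le\nu\le2\kappa$. Every sequence of binary answers will be realized to arbitrary accuracy by some $u\ge0$. For $k=1$, a single item with $v=1$ gives $\nu=1$.

For $k\ge2$, set
$$P=\lfloor k/2\rfloor,\qquad b=\lfloor\log_2(k-P+1)\rfloor,\qquad\nu=Pb .$$
We have $k/3\le P\le k/2$ and $\frac14\log_2(k+1)\le b\le\log_2(k+1)$, so $\nu$ lies in the required range. For each phase $\pi\in\{1,\dots,P\}$ and each set $\Lambda\subseteq\{1,\dots,k\}$, create an item with vector $\beta^\pi\mathbf 1_\Lambda$, where $\beta>1$. This uses at most $k2^k$ items.

Phase $\pi$ selects a coordinate $l_\pi$ as follows. Take $2^b$ coordinates other than $l_1,\dots,l_{\pi-1}$, and label them by the $b$-bit strings. For each bit position, ask the item $(\pi,\Lambda)$, where $\Lambda$ consists of the labeled coordinates with a $1$ in that position. Let $l_\pi$ be the coordinate whose label is the string of answers.

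Put $u=\sum_\pi\beta^{-\pi}e_{l_\pi}$. On a question from phase $\pi$:

- earlier phases contribute $0$ to the prediction, since their coordinates are not in $\Lambda$;
- phase $\pi$ contributes exactly the answer;
- later phases contribute at most $1/(\beta-1)$.

Run this procedure for each user. Repeat each question $B=\lfloor T/(m\nu)\rfloor\ge T/(2m\nu)$ times with fair ratings, and take the majority as its answer. In any leftover rounds, repeat the last question with its answer as the rating. By (∗), the expected regret is at least
$$m\nu\sqrt{B/8}-\frac T{\beta-1}\ \ge\ \sqrt{\frac{\kappa(m+n)T}{288}}-\frac T{\beta-1}.$$
Since $288<17^2$, a large enough $\beta$ gives the claim. ∎

**Proof of (d).** Index $n-1$ of the items by the binary strings of length less than $\nu$. Give the item $(b_1,\dots,b_{t-1})$ the vector
$$v=5^t\Big(1,\ -\sum_{s<t}b_s5^{-s}\Big).$$
Each user gives $\nu$ fair ratings $b_1,\dots,b_\nu$, the $t$-th of them on the item $(b_1,\dots,b_{t-1})$. Give this user the vector $u=(\sum_{s\le\nu}b_s5^{-s},\,1)$. On the $t$-th item,
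$$u^\top v=b_t+\sum_{s>t}b_s5^{t-s}\in[b_t,\ b_t+\tfrac14].$$
The expected regret is therefore at least $T/4\ge\frac16\sqrt{(m+n)T\log_2n}$. ∎
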